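# Combining Coordinate-Wise and Spectral Adaptivity: Matching the Best Split of the Gradients up to a Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Clipping the singular values of a coordinate-wise update, as SPECTRA does, improves language model training. We ask what the two mechanisms can provably achieve together on $m\times n$ matrices with bounded entries and bounded spectral norm. We give an online method, SPLICE, whose regret on convex losses is within a factor $O(\log(m+n))$ of the *best split in hindsight*. In this benchmark every gradient is divided into three arbitrary parts, which are charged at the bounds of AdaGrad, left Shampoo and right Shampoo. For every gradient sequence, once its signs are randomized, no method beats the benchmark in expectation by more than a factor $O(\sqrt{\log(m+n)})$. AdaGrad and Shampoo can both miss it by a factor $\Omega(\sqrt n)$ on the same sequence of square matrices. The upper bound extends to any finite intersection of spectral-norm constraints on linear images of the parameter, and it yields stochastic convex and nonconvex rates. SPLICE has no learning rate and solves one convex quadratic program per step. Given a gradient bound, a randomized variant takes $\tilde O(\max(m,n)^3)$ arithmetic operations per step and has a similar expected guarantee against a slightly smaller ball.

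## 1. Introduction

Optimizers for weight matrices fall into two families. Coordinate-wise methods such as AdaGrad and Adam scale each entry separately. Spectral methods such as Shampoo and Muon scale singular directions. X. Jiang, Semenov and Stich (2026) showed that a combination can outperform both: their SPECTRA framework clips the singular values of a coordinate-wise update.

Their convergence theorems concern SGD, with or without momentum. For Signum, they interpret clipping as an approximate solution of a subproblem that involves both the entrywise and the spectral norm. This leaves open what coordinate-wise adaptivity and spectral control can achieve together.

A modest goal would be to match the better of the two families. That goal is too weak when one gradient contains both a few large entries and a dense low-rank spike. The entries are cheap for AdaGrad and expensive for Shampoo, and the spike is the reverse. We therefore work on the *hybrid ball*

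$$Q_{a,c}:=\{X\in\mathbb R^{m\times n}:\ \|X\|_\infty\le a,\ \|X\|_2\le c\}$$

and compete with the *split cost*

$$\Psi(G_{1:T}):=\min_{G_t=A_t+B_t+C_t}\Big\{a\sum_{i,j}\Big(\sum_t (A_t)_{ij}^2\Big)^{1/2}+c\operatorname{tr}\Big(\sum_t B_tB_t^\top\Big)^{1/2}+c\operatorname{tr}\Big(\sum_t C_t^\top C_t\Big)^{1/2}\Big\}.\tag{1}$$

Up to constants, the three terms are the regret bounds of AdaGrad (Duchi et al., 2011; McMahan & Streeter, 2010) and of left and right one-sided Shampoo (Xie et al., 2025a; An et al., 2025). The split may differ in every round and may depend on future gradients.

The general theory of structured preconditioners requires the preconditioners to come from a matrix algebra (Xie et al., 2025a,b). Sums of diagonal and one-sided preconditioners are not closed under multiplication, so that theory does not reach (1).

**Contributions.** We remove the algebra requirement at a logarithmic price.

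**1) Matching the Best Split.** With exact subproblem solutions, SPLICE has regret at most $6(6+\log N)\Psi$ on every sequence, where $N=mn+m+n$. There is no additive term, and the factor does not depend on the horizon. The theorem holds for any finite list of spectral-norm constraints with $N$ rows in total (Theorem 3.3).

**2) Stochastic Rates.** For smooth convex objectives and unbiased finite-variance noise, we obtain the rate $\tilde O(\Lambda/K^2+\sigma/\sqrt K)$. Both the curvature $\Lambda$ and the noise $\sigma$ are measured through their best decompositions, and neither has to be known. We also obtain a nonconvex guarantee under a second-moment bound on the stochastic gradients (Theorems 3.5 and 3.6).

**3) Near-Optimality on Every Instance.** On the hybrid ball, $\Psi$ is optimal up to logarithms for every gradient sequence with random signs. The same holds for the noise term and every Gaussian noise covariance. For general constraints, a factor growing with $N$ is necessary (Section 4).

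**4) Cubic Cost per Step.** On the hybrid ball, rank-one clipping steps can replace the quadratic program. This variant needs a gradient bound and competes in expectation with a ball of slightly smaller spectral radius (Theorem 5.1).

**Notations.** We write $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_\infty$ and $\|\cdot\|_1$ for the spectral, Frobenius, entrywise maximum and entrywise sum norms. The entrywise product is $\circ$, and $q:=\min(m,n)$. The symbol $\|\cdot\|_*$ always denotes the dual of the norm in Definition 3.1. Appendix A discusses further related work and the origins of our techniques.

## 2. Preliminaries and Setup

In round $t$ a learner chooses $x_t$ in a convex set $Q$ and then observes $g_t$. Its regret is

$$\operatorname{Reg}_T:=\max_{u\in Q}\sum_{t=1}^T\langle g_t,x_t-u\rangle .$$

When $g_t$ is a subgradient of a convex loss at $x_t$, this bounds the regret in the losses. We first examine two direct ways to use both geometries.

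**Phenomenon I: Spectral Clipping Can Reverse a Coordinate-Wise Update.** Let $\operatorname{clip}^{\rm sp}_c$ replace each singular value $s$ by $\min(s,c)$. Soft clipping uses $s/\sqrt{1+s^2/c^2}$ instead. Smirnova and Kravatskiy (2026) showed that orthogonalizing a sign update can produce an ascent direction. For clipping, the critical threshold can be located almost exactly.

**Proposition 2.1.** *For every $M\in\mathbb R^{m\times n}$,*

$$\langle M,\operatorname{clip}^{\rm sp}_c(\operatorname{sign}M)\rangle\ge\Big(1-\frac{\sqrt{mn}}{4c}\Big)\|M\|_1 .$$

*Conversely, let $m=n\ge7$ with $n\equiv3\pmod 4$. For every $0<c<(n-1)/4$, the left side is negative for some $M$. It is also negative for some $M$ under soft clipping if $\sqrt{1+c^2}\le(n-1)/4$.*

On the objective $\langle M,X\rangle$, Signum proposes $\operatorname{sign}M$ in every step, and so does bias-corrected Adam without a stabilizer. Their clipped versions can therefore move uphill in every step. This is a worst-case statement, and it is consistent with the theorems and experiments reported for SPECTRA.

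**Phenomenon II: Neither Preconditioner Suffices.** One can instead keep a single preconditioner $\mathcal H_t$ and enforce both constraints exactly. Starting from $X_1=0$, set

$$X_{t+1}=\arg\min_{X\in Q_{a,c}}\Big\{\langle G_t,X\rangle+\frac1{2\eta_t}\langle X-X_t,\mathcal H_t(X-X_t)\rangle\Big\}.\tag{2}$$

AdaGrad uses $\mathcal H_tV=(\delta+\sum_{s\le t}G_s\circ G_s)^{1/2}\circ V$, with an entrywise root. The Shampoo family uses

$$\mathcal H_tV=\Big(\delta I+\sum_{s\le t}G_sG_s^\top\Big)^{\alpha}V\Big(\delta I+\sum_{s\le t}G_s^\top G_s\Big)^{1/2-\alpha},\qquad \alpha\in[0,\tfrac12].$$

**Proposition 2.2.** *Let $n\ge16$ be a power of two, let $T\ge n$ be even, and consider $Q_{1,\sqrt n}\subset\mathbb R^{2n\times2n}$. There is one sequence of $2T$ gradients with $\Psi\le4\sqrt T$ on which all these methods have regret at least $\sqrt{nT}/4$. This holds for every $\delta>0$ and all positive nonincreasing learning rates.*

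**Remedy: Add the Preconditioners.** We use the metric

$$\|V\|_W^2=\frac1{a^2}\sum_{i,j}D_{ij}V_{ij}^2+\frac1{c^2}\operatorname{tr}(V^\top LV)+\frac1{c^2}\operatorname{tr}(VRV^\top),\qquad W=(D,L,R).\tag{3}$$

The method never computes a split. Each of $D$, $L$ and $R$ grows multiplicatively along the steps actually taken. Once one of them has damped a direction, the steps in that direction shrink, and the other two stop growing there.

## 3. SPLICE: Competing with the Best Split

The analysis is simplest in a setting that treats all constraints alike.

**Definition 3.1.** A *geometry* on a finite-dimensional Euclidean space $E$ is a finite list of linear maps $\mathcal A_j:E\to\mathbb R^{r_j\times s_j}$ with trivial common kernel. We set

$$\|x\|:=\max_j\|\mathcal A_jx\|_2,\qquad Q:=\{x:\|x\|\le1\},\qquad N:=\sum_jr_j,\qquad \ell:=6+\log N .$$

Let $\mathcal Ax$ be the block-diagonal matrix with blocks $\mathcal A_jx$, and let $\Gamma(x):=(\mathcal Ax)(\mathcal Ax)^\top$. For an $N\times N$ matrix $W\succeq0$, put

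$$\|x\|_W^2:=\operatorname{tr}(W\Gamma(x)),\qquad \|g\|_{W,*}:=\sup\{\langle g,x\rangle:\|x\|_W\le1\}\in[0,\infty].$$

Finally,

$$\Psi(g_{1:T}):=\max\Big\{\sum_t\langle g_t,v_t\rangle:\ \sum_t\Gamma(v_t)\preceq I\Big\}.\tag{4}$$

The *hybrid geometry* consists of the $mn$ scalar maps $X\mapsto X_{ij}/a$ and the two maps $X\mapsto X/c$ and $X\mapsto X^\top/c$. Its ball is $Q_{a,c}$ and its metric is (3). Other geometries bound rows, columns, overlapping submatrices, or the operator norm of a convolution. Symmetric polytopes and intersections of centered ellipsoids are geometries with all $r_j=1$.

**Lemma 3.2.** *For every sequence,*

$$\Psi(g_{1:T})=\min_{g_t=\sum_j\mathcal A_j^*B_{j,t}}\ \sum_j\operatorname{tr}\Big(\sum_tB_{j,t}B_{j,t}^\top\Big)^{1/2}=\min_{W\succeq0,\ \operatorname{tr}W=1}\Big(\sum_t\|g_t\|_{W,*}^2\Big)^{1/2}.$$

Thus (4) equals (1) in the hybrid geometry. Competing with the best split is the same as competing with the best sum of preconditioners.

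Given a step $v$ and a scalar error $e$, define

$$\operatorname{Grow}(W,v,e):=\begin{cases}W+\frac14W^{1/2}\Gamma(v)W^{1/2}+\frac{e}{2N}I,& e>\frac14\|v\|_W^2,\\[2pt] W,&\text{otherwise.}\end{cases}$$

This rule preserves the block structure. In the hybrid geometry, its multiplicative term has the three parts

$$\frac{D\circ V\circ V}{4a^2},\qquad \frac{L^{1/2}VV^\top L^{1/2}}{4c^2},\qquad \frac{R^{1/2}V^\top VR^{1/2}}{4c^2}.$$

> **Algorithm 1: SPLICE**
>
> Set $x_1=0$ and $W_1=0$. For $t=1,2,\dots$:
> 1. Play $x_t$ and receive $g_t$.
> 2. Choose $x_{t+1}\in\arg\min_{x\in Q}\{\langle g_t,x\rangle+\frac12\|x-x_t\|_{W_t}^2\}$.
> 3. With $v_t=x_t-x_{t+1}$, set $W_{t+1}=\operatorname{Grow}(W_t,v_t,\langle g_t,v_t\rangle)$.

**Theorem 3.3.** *In every geometry, for every $T$ and every gradient sequence, Algorithm 1 satisfies*

$$\operatorname{Reg}_T\le6\,\ell\,\Psi(g_{1:T}).$$

*If all $r_j=1$, then $\ell$ may be replaced by $2\sqrt{\log_2(12N)}$.*

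On the sequence of Proposition 2.2, SPLICE therefore has regret $O(\sqrt T\log n)$, against $\Omega(\sqrt{nT})$ for AdaGrad and Shampoo.

The proof rests on the following deterministic property of the growth rule.

**Lemma 3.4.** *Let $\|v_t\|\le2$ and $e_t\in\mathbb R$ be arbitrary. Let $W_1=0$ and $W_{t+1}=\operatorname{Grow}(W_t,v_t,e_t)$. There is a set $S\subseteq\{1,\dots,T\}$ such that $\sum_{t\in S}\Gamma(v_t)\preceq\ell^2I$ and*

$$\operatorname{tr}W_{T+1}\le3\sum_{t\in S}e_t,\qquad \sum_{t=1}^T\Big(e_t-\frac14\|v_t\|_{W_t}^2\Big)+2\operatorname{tr}W_{T+1}\le6\sum_{t\in S}e_t .$$

*If all $r_j=1$, then $\ell$ may be replaced by $2\sqrt{\log_2(12N)}$.*

The reason is that, while the second half of the total error accumulates, all eigenvalues of $W_t$ stay within a factor $6N$ of one another. Multiplicative growth within that range allows only polylogarithmic squared movement in any direction. After division by $\ell$, the steps in $S$ are feasible in (4), so they certify that *every* split is expensive.

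### 3.1 Stochastic Convex Optimization

Consider the composite problem $F^\star=\min_{x\in Q}F(x)$ with $F=f+\psi$. Here $f$ is convex and differentiable, and $\psi$ is closed, convex and finite on $Q$. Each oracle call returns a fresh unbiased estimate $g(x)$ of $\nabla f(x)$.

Start from $x_1=z_1=0$ and $W_1=0$. With $\gamma_k=2/(k+1)$, iterate

$$\begin{aligned}
y_k&=(1-\gamma_k)x_k+\gamma_kz_k,\\
z_{k+1}&\in\arg\min_{z\in Q}\big\{k\langle g(y_k),z\rangle+k\psi(z)+\tfrac12\|z-z_k\|_{W_k}^2\big\},\\
x_{k+1}&=(1-\gamma_k)x_k+\gamma_kz_{k+1},\qquad v_k=z_{k+1}-z_k,\\
W_{k+1}&=\operatorname{Grow}\big(W_k,\ v_k,\ k\langle g(x_{k+1})-g(y_k),v_k\rangle\big).
\end{aligned}\tag{5}$$

Each iteration makes two oracle calls. As in SPECTRA, the third line is a weight-decay step with a norm-bounded update.

**Theorem 3.5.** *Suppose there are $H,W^\circ\succeq0$ with $\operatorname{tr}H=\Lambda$ and $\operatorname{tr}W^\circ=1$ such that, for all $x,y\in Q$,*

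$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\le\|x-y\|_H^2,\qquad \mathbb E\|g(x)-\nabla f(x)\|_{W^\circ,*}^2\le\sigma^2 .$$

*Then method (5), which uses none of these quantities, satisfies for every $K\ge1$*

$$\mathbb E[F(x_{K+1})-F^\star]\le\frac{24\,\ell^2\Lambda}{K^2}+\frac{14\,\ell\,\sigma}{\sqrt K}.$$

For example, in the hybrid geometry suppose the Hessian is bounded by $V\mapsto D_f\circ V+L_fV+VR_f$, with $D_f$ entrywise nonnegative and $L_f,R_f\succeq0$. Then one can take $\Lambda=a^2\|D_f\|_1+c^2(\operatorname{tr}L_f+\operatorname{tr}R_f)$. Each part of the curvature is charged at the radius that suits it, and the noise may have an unrelated decomposition.

### 3.2 Nonconvex Optimization

We use the conversion of Cutkosky et al. (2023). Fix $\delta>0$, and run $P$ epochs of length $T$, restarting Algorithm 1 in each. Call its iterates $z_t$. Update the parameter by $x_{t+1}=x_t+(\delta/T)z_t$, and give the learner $g(w_t)$, where $w_t$ is uniform on the segment $[x_t,x_{t+1}]$. In the hybrid geometry, every update has bounded entries and bounded spectral norm.

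**Theorem 3.6.** *Let $f$ be continuously differentiable on $E$, with $f(x_1)-\inf f\le\Delta$. Suppose the oracle is unbiased and $\mathbb E\|g(x)\|_{W^\circ,*}^2\le G^2$ for all $x$, for some fixed $W^\circ\succeq0$ of trace one. Then*

$$\frac1P\sum_{p=1}^P\mathbb E\Big\|\frac1T\sum_{t\in\text{epoch }p}\nabla f(w_t)\Big\|_*\le\frac{\Delta}{\delta P}+\frac{7\,\ell\,G}{\sqrt T}.$$

All points of an epoch lie within distance $\delta$ of its start. For $\epsilon\le\min(G,\Delta/\delta)$, the method therefore reaches $(\delta,\epsilon)$-Goldstein stationarity in expectation with $O(\ell^2G^2\Delta/(\delta\epsilon^3))$ oracle calls.

## 4. Optimality of the Split Cost

We call a geometry *symmetric* if transposing the outputs permutes its list of maps. The hybrid geometry is symmetric. Any geometry becomes symmetric, with the same ball, when the transposed maps are appended.

**Theorem 4.1.** *Consider a symmetric geometry.*

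*(i) Fix any $g_{1:T}$ and let $\varepsilon_t$ be independent uniform signs. Every online method, even one that knows $g_{1:T}$, satisfies on the sequence $(\varepsilon_tg_t)$*

$$\mathbb E\operatorname{Reg}_T=\mathbb E\Big\|\sum_t\varepsilon_tg_t\Big\|_*\ge\frac{\Psi(g_{1:T})}{2\sqrt{\log(2eN)}}.$$

*(ii) Fix any covariance $\Sigma$. For $\xi\sim\mathcal N(0,\Sigma)$, let $\sigma^2$ be the minimum of $\mathbb E\|\xi\|_{W,*}^2$ over $W\succeq0$ of trace one. For every method that makes $K$ gradient calls with this noise and outputs a point of $Q$, there is a linear objective on which its expected error is at least*

$$\frac{\sigma}{7\sqrt{K\log(2eN)}}.$$

Signs do not change $\Psi$. Theorems 3.3 and 4.1 thus show that, in a symmetric geometry, the regret of SPLICE is within a factor $O(\ell^{3/2})$ of the empirical Rademacher complexity of the observed gradients.

The factor in Theorem 3.3 cannot be made constant for general geometries.

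**Proposition 4.2.** *For infinitely many $N$ there is a geometry with all $r_j=1$ in which every online method, on some nonzero sequence, has expected regret at least*

$$\frac{\sqrt{\log_2N}}{1+\log_2\log_2N}\,\Psi(g_{1:T}).$$

For geometries with all $r_j=1$, Theorem 3.3 is therefore tight up to a factor $O(\log\log N)$.

## 5. Implementation by Rank-One Clipping

Step 2 of Algorithm 1 has no closed form. We now avoid it in the hybrid geometry, rescaled so that $c=1$.

### 5.1 Two Rank-One Operations

Fix $\epsilon\in(0,1/4]$. Let $\operatorname{Top}(Y)$ be any routine that returns unit vectors $p,w$ with $p^\top Yw\ge(1-\epsilon)\|Y\|_2$. The routine $\operatorname{Trim}(Y)$ repeats three steps:

1. Clip the entries of $Y$ to $[-a,a]$.
2. Compute $(p,w)=\operatorname{Top}(Y)$, and return $Y$ if $p^\top Yw\le1-2\epsilon$.
3. Replace $Y$ by $Y-\epsilon pw^\top$.

The second operation samples the preconditioner. Take eigendecompositions $L=\sum_i\lambda_ip_ip_i^\top$ and $R=\sum_j\lambda_j'w_jw_j^\top$, and let $\tau=\operatorname{tr}L+\operatorname{tr}R$. The routine $\operatorname{Sample}(V)$ returns $\tau p_ip_i^\top V$ with probability $\lambda_i/\tau$ and $\tau Vw_jw_j^\top$ with probability $\lambda'_j/\tau$. It returns $0$ if $\tau=0$.

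### 5.2 Algorithm Description

> **Algorithm 2: SPLICE with rank-one clipping**
>
> Input: $a,b,\epsilon$. Set $X_1=Y=0$, $W_1=0$ and $\nu=\lceil8q/\epsilon^2\rceil$. For $t=1,2,\dots$:
> 1. Play $X_t$ and receive $G_t$. Set $\mu_t=b+\operatorname{tr}W_t$ and $\eta_t=\epsilon^2/(4\mu_t)$.
> 2. With $W_t=(D,L,R)$, repeat $\nu$ times:
>    - $Z=\arg\min_{\|Z\|_\infty\le a}\big\{\langle G_t,Z\rangle+\frac1{2a^2}\sum_{i,j}D_{ij}(Z-X_t)_{ij}^2+\frac1{2\eta_t}\|Z-Y\|_F^2\big\}$;
>    - $Y=\operatorname{Trim}\big(Z-\eta_t\operatorname{Sample}(Z-X_t)\big)$.
> 3. Let $X_{t+1}$ be the average of the $\nu$ matrices $Z$.
> 4. With $V_t=X_t-X_{t+1}$, set $W_{t+1}=\operatorname{Grow}(W_t,V_t,\langle G_t,V_t\rangle)$.

The minimization over $Z$ is solved entry by entry. The inner iterate $Y$ is never reset, so the errors of the inner loop telescope across rounds.

**Theorem 5.1.** *Suppose $\|G_t\|_*\le b$ for all $t$, where $b>0$. The gradients may depend on earlier rounds. Then Algorithm 2 plays points of $Q_{a,1}$ and satisfies*

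$$\mathbb E\max_{U\in Q_{a,1-3\epsilon}}\sum_{t=1}^T\langle G_t,X_t-U\rangle\le12\,\ell\,\mathbb E\Psi(G_{1:T})+2b .$$

*Each round uses two eigendecompositions, $O(1)$ matrix products, at most $4\nu$ calls to $\operatorname{Top}$, and $O(\nu mn)$ other arithmetic operations.*

The power method with a random start implements $\operatorname{Top}$ with failure probability $\delta$ in $O(mn\,\epsilon^{-1}\log((m+n)/\delta))$ operations (Kuczyński & Woźniakowski, 1992). With probability at least $1-4\nu T\delta$, the resulting run coincides with a run that uses a correct routine. For fixed $\epsilon$, a round thus costs $\tilde O(\max(m,n)^3)$ operations. For square matrices and classical multiplication, this is the cost of one spectral clipping up to a logarithm.

## 6. Conclusion

A single adaptive method can act as if each gradient had been divided optimally between AdaGrad and Shampoo. Up to logarithms, no method does better on any sequence with random signs.

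Three questions remain. First, the best factor for general geometries lies between roughly $\sqrt{\log N}$ and $\log N$, and we do not know whether a constant suffices for the hybrid ball. Second, the inner loop of Algorithm 2 is sequential, so its operation count does not imply speed on a GPU. Third, we report no experiments, and the gain available on real language model gradients has yet to be measured.

## Impact Statement

This work is theoretical and introduces no models or data.

# Appendix

## A. More Related Work

**Spectral Clipping.** Yukhimchuk et al. (2026) analyze spectral clipping of gradients under heavy-tailed noise. Liu et al. (2026) analyze spectral clipping of momentum for nonsmooth nonconvex problems. Our question is how spectral control interacts with coordinate-wise adaptivity. For $T=1$, the split cost is the robust PCA objective of Candès et al. (2011).

**Structured Preconditioners.** McMahan and Streeter (2010) study competition with the best quadratic regularizer and obtain constant ratios for boxes and ellipsoids. Gupta et al. (2017, 2018) and Xie et al. (2025a,b) develop the structured theory. Our $\Lambda$ and $\sigma$ extend the adaptive smoothness and adaptive variance of Xie et al. beyond algebras.

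R. Jiang et al. (2026) and Kovalev (2026) obtain guarantees of one-sided Shampoo type without projections. The regret bounds for a single structure correspond to placing every gradient in one term of (1), and they do not pay our logarithm. Cutkosky (2019) combines parameter-free learners to obtain the minimum of their bounds.

**Instance Optimality.** Levy and Duchi (2019) show that diagonally scaled gradient methods are minimax optimal on orthosymmetric quadratically convex sets. In online supervised learning, Foster et al. (2017) characterize through martingale inequalities when regret of the order of the empirical Rademacher complexity is attainable. Their theory gives the existence of strategies with polylogarithmic overhead for norms like ours. Their general algorithm needs a Burkholder function, and they note that they know no efficient one for the spectral norm. Algorithm 1 is explicit.

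**Origins of the Techniques.** Growing a preconditioner with the movement of the iterates is due to Bach and Levy (2019) in the scalar case and Ene et al. (2021) in the diagonal case. Multiplicative growth combined with a scaled dual certificate is the standard pattern of online covering, which goes back to Alon et al. (2003). Lemma B.1 is a close relative of a matrix inequality of Xie et al. (2025b); we give a short resolvent proof of the form we need.

The error term in (5) follows Rodomanov et al. (2024). Algorithm 2 uses infeasible projections (Garber & Kretzu, 2022) and Kaczmarz-type sampling (Strohmer & Vershynin, 2009). Its analysis uses the auxiliary sequence of Nemirovski et al. (2009).

## B. Useful Lemmas

**Lemma B.1.** *Let $0\preceq P_i\preceq I$ and $W_{i+1}\succeq W_i+W_i^{1/2}P_iW_i^{1/2}$ for $i=1,\dots,k$. Suppose $W_1\succeq\delta I$ and $W_{k+1}\preceq\kappa\delta I$, with $\delta>0$. Then*

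$$\sum_{i=1}^kP_i\preceq\frac2{\pi^2}(4+\log\kappa)^2I .$$

*If all the matrices are diagonal, then $\sum_iP_i\preceq(\log_2\kappa)I$.*

*Proof.* Rescale so that $\delta=1$, and fix $s>0$. Put

$$M=W_i+sI,\qquad \Delta=W_i^{1/2}P_iW_i^{1/2},\qquad Z=M^{-1/2}\Delta M^{-1/2}.$$

Then $0\preceq Z\preceq I$. Since inversion reverses the semidefinite order,

$$M^{-1}-(W_{i+1}+sI)^{-1}\succeq M^{-1}-(M+\Delta)^{-1}=M^{-1/2}Z(I+Z)^{-1}M^{-1/2}\succeq\tfrac12M^{-1}\Delta M^{-1}.$$

Let $K_i(s)=\sqrt s\,W_i^{1/2}(W_i+sI)^{-1}$. Multiplying by $2s$ and summing over $i$ gives

$$\sum_iK_i(s)P_iK_i(s)\preceq2\Big(\frac s{1+s}-\frac s{\kappa+s}\Big)I\preceq2\min\{s,1,\kappa/s\}\,I .$$

For every $\lambda>0$ we have $\int_0^\infty\frac{\sqrt{s\lambda}}{\lambda+s}\frac{ds}s=\pi$. Hence $\int_0^\infty K_i(s)\frac{ds}s=\pi I$. For a unit vector $z$, Minkowski's integral inequality now yields

$$\pi\Big(\sum_i\|P_i^{1/2}z\|_2^2\Big)^{1/2}\le\int_0^\infty\Big(\sum_i\|P_i^{1/2}K_i(s)z\|_2^2\Big)^{1/2}\frac{ds}s\le\sqrt2\,(2+\log\kappa+2).$$

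In the diagonal case, each coordinate satisfies $\prod_i(1+p_i)\le\kappa$, and $1+p\ge2^p$ on $[0,1]$. ∎

**Lemma B.2.** *Let $0=W_1\preceq W_2\preceq\cdots$ and let $x_t,u\in Q$. Put*

$$d_t(u):=\tfrac12\|x_t-u\|_{W_t}^2-\tfrac12\|x_{t+1}-u\|_{W_t}^2 .$$

*Then $\sum_{t=1}^Td_t(u)\le2\operatorname{tr}W_{T+1}$. If $x_{t+1}$ minimizes $\phi(x)+\frac12\|x-x_t\|_{W_t}^2$ over $Q$ for a convex $\phi$, then also*

$$\phi(x_{t+1})-\phi(u)\le d_t(u)-\tfrac12\|x_{t+1}-x_t\|_{W_t}^2 .$$

*Proof.* Summation by parts bounds the sum by $\frac12\sum_{t<T}\operatorname{tr}\big((W_{t+1}-W_t)\Gamma(x_{t+1}-u)\big)$. Since $\Gamma(x_{t+1}-u)\preceq4I$, the first claim follows.

The minimized function is $1$-strongly convex in the seminorm $\|\cdot\|_{W_t}$. Its value at $u$ therefore exceeds its minimum by at least $\frac12\|u-x_{t+1}\|_{W_t}^2$, which is the second claim. ∎

## C. Analysis of SPLICE

### C.1 Proof of Lemma 3.2

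The constraint in (4) says that each matrix $[\mathcal A_jv_1,\dots,\mathcal A_jv_T]$ has spectral norm at most one. So $\Psi$ is the norm of a linear functional on a subspace of a product of matrix spaces, equipped with the maximum of the spectral norms.

By the Hahn–Banach theorem, $\Psi$ equals the least norm of an extension. Extensions correspond to matrices $B_{j,t}$ with $g_t=\sum_j\mathcal A_j^*B_{j,t}$. The norm of an extension is the sum of the nuclear norms of $[B_{j,1},\dots,B_{j,T}]$. This proves the first equality.

For the second, let $W$ range over positive semidefinite matrices of trace one. Then

$$\Psi^2=\max_{v}\Big\{2\sum_t\langle g_t,v_t\rangle-\lambda_{\max}\Big(\sum_t\Gamma(v_t)\Big)\Big\}=\max_v\min_W\sum_t\big(2\langle g_t,v_t\rangle-\|v_t\|_W^2\big).$$

The expression is concave in $v$ and affine in $W$, and the set of $W$ is compact and convex. Exchanging the two operations by the minimax theorem gives $\min_W\sum_t\|g_t\|_{W,*}^2$. ∎

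### C.2 Proof of Lemma 3.4

Call round $t$ *active* if $e_t>\frac14\|v_t\|_{W_t}^2$. Let $C$ be the sum of $e_t$ over the active rounds.

In an active round, the trace grows by $\frac14\|v_t\|_{W_t}^2+\frac12e_t\le\frac32e_t$, and

$$e_t-\tfrac14\|v_t\|_{W_t}^2+2\operatorname{tr}(W_{t+1}-W_t)=2e_t+\tfrac14\|v_t\|_{W_t}^2\le3e_t .$$

In an inactive round, the trace is unchanged and the left side is nonpositive. The two quantities to be bounded are thus at most $3C/2$ and $3C$. If $C=0$, take $S=\emptyset$.

Otherwise, let $t_0$ be the first round in which the running sum of active errors reaches $C/2$. Let $S$ consist of the active rounds $t\ge t_0$. Then $\sum_{t\in S}e_t\ge C/2$, which proves both scalar inequalities.

The identity terms added up to round $t_0$ give $W_{t_0+1}\succeq\frac C{4N}I$. The trace bound gives $W_{T+1}\preceq\frac{3C}2I$. Apply Lemma B.1 to the rounds after $t_0$, with $\kappa=6N$. Take $P_t=\Gamma(v_t)/4\preceq I$ in active rounds and $P_t=0$ in the others. Adding $\Gamma(v_{t_0})\preceq4I$, we obtain

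$$\sum_{t\in S}\Gamma(v_t)\preceq\Big(4+\frac8{\pi^2}\big(4+\log(6N)\big)^2\Big)I\preceq\ell^2I .$$

The last step uses $4+\log(6N)\le\ell$ and $(1-8/\pi^2)\ell^2\ge4$.

If all $r_j=1$, all the matrices are diagonal. The bound then becomes $4+4\log_2(6N)=4\log_2(12N)$. ∎

### C.3 Proof of Theorem 3.3

Let $e_t=\langle g_t,v_t\rangle$ and $u\in Q$. Lemmas B.2 and 3.4 give

$$\sum_t\langle g_t,x_t-u\rangle\le\sum_t\Big(e_t-\frac12\|v_t\|_{W_t}^2\Big)+2\operatorname{tr}W_{T+1}\le6\sum_{t\in S}\langle g_t,v_t\rangle .$$

The sequence equal to $v_t/\ell$ on $S$ and to zero elsewhere is feasible in (4). The right side is therefore at most $6\ell\Psi$. ∎

### C.4 Proof of Theorem 3.5

Let $u$ minimize $F$ on $Q$. Note that $x_{k+1}-y_k=\gamma_kv_k$. Convexity gives

$$\begin{aligned}
f(x_{k+1})&\le f(y_k)+\gamma_k\langle\nabla f(x_{k+1}),v_k\rangle,\\
f(y_k)&\le(1-\gamma_k)f(x_k)+\gamma_kf(u)+\gamma_k\langle\nabla f(y_k),z_k-u\rangle,\\
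\psi(x_{k+1})&\le(1-\gamma_k)\psi(x_k)+\gamma_k\psi(z_{k+1}).
\end{aligned}$$

Let $A_k=k(k+1)/2$, so that $A_k\gamma_k=k$ and $A_k(1-\gamma_k)=A_{k-1}$. Adding the three inequalities and multiplying by $A_k$ gives

$$\begin{aligned}&A_k\big(F(x_{k+1})-F^\star\big)-A_{k-1}\big(F(x_k)-F^\star\big)\\&\qquad\le k\big[\langle\nabla f(x_{k+1}),v_k\rangle+\langle\nabla f(y_k),z_k-u\rangle+\psi(z_{k+1})-\psi(u)\big].\end{aligned}$$

The point $z_k$ is determined before $g(y_k)$ is drawn, and $v_k$ is determined before $g(x_{k+1})$ is drawn. Replacing both gradients by their samples therefore preserves the expectation of the right side. After this replacement it equals

$$e_k+k\big[\langle g(y_k),z_{k+1}-u\rangle+\psi(z_{k+1})-\psi(u)\big],\qquad e_k:=k\langle g(x_{k+1})-g(y_k),v_k\rangle .$$

Summing over $k$ and applying Lemmas B.2 and 3.4 to the sequence $z_k$, we get

$$A_K\,\mathbb E[F(x_{K+1})-F^\star]\le6\,\mathbb E\sum_{k\in S}e_k .$$

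Let $\xi_k$ and $\xi_k'$ be the noise in $g(y_k)$ and $g(x_{k+1})$. By the curvature assumption and $k\gamma_k\le2$,

$$e_k\le2\|v_k\|_H^2+k\langle\xi_k'-\xi_k,v_k\rangle .$$

Since $\sum_{k\in S}\Gamma(v_k)\preceq\ell^2I$, definition (4) and Lemma 3.2 give, on every sample path,

$$\sum_{k\in S}e_k\le2\ell^2\Lambda+\ell\Big(\sum_{k\le K}k^2\|\xi_k\|_{W^\circ,*}^2\Big)^{1/2}+\ell\Big(\sum_{k\le K}k^2\|\xi'_k\|_{W^\circ,*}^2\Big)^{1/2}.$$

By Jensen's inequality and $\sum_{k\le K}k^2\le K(K+1)^2/3$, the expectation is at most $2\ell^2\Lambda+2\ell\sigma(K+1)\sqrt{K/3}$. Multiplying by $6/A_K$ and using $24/\sqrt3<14$ completes the proof. ∎

### C.5 Proof of Theorem 3.6

Write $g_t=g(w_t)$ and $\xi_t=g_t-\nabla f(w_t)$. The fundamental theorem of calculus gives

$$\mathbb E[f(x_{t+1})-f(x_t)]=\frac\delta T\,\mathbb E\langle g_t,z_t\rangle .$$

Within one epoch, Theorem 3.3 gives

$$\sum_t\langle g_t,z_t\rangle\le6\ell\Psi-\Big\|\sum_tg_t\Big\|_*\le6\ell\Psi+\Big\|\sum_t\xi_t\Big\|_*-\Big\|\sum_t\nabla f(w_t)\Big\|_* .$$

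By Lemma 3.2, $\mathbb E\Psi\le G\sqrt T$ and $\|\cdot\|_*\le\|\cdot\|_{W^\circ,*}$. The latter is a Euclidean norm on the subspace where it is finite, and the $\xi_t$ are martingale differences in that subspace. Hence $\mathbb E\|\sum_t\xi_t\|_*\le G\sqrt T$.

Now sum over the epochs. The total expected decrease of $f$ is at most $\Delta$. Dividing by $\delta P$ and using $6\ell+1\le7\ell$ gives the claim. ∎

## D. Analysis of Rank-One Clipping: Proof of Theorem 5.1

Write $Q'=Q_{a,1-3\epsilon}$. Within a round we drop the index $t$.

**Properties of Trim.** Let $U\in Q'$. Entrywise clipping does not increase $\|Y-U\|_F$. When $\epsilon pw^\top$ is subtracted, we have $p^\top(Y-U)w\ge\epsilon$, so $\|Y-U\|_F^2$ drops by at least $\epsilon^2$. Hence the routine terminates. Its output satisfies $\|Y\|_\infty\le a$ and

$$\|Y\|_2\le\frac{1-2\epsilon}{1-\epsilon}\le1-\epsilon .$$

**Feasibility.** Assume inductively that $X\in Q_{a,1}$, and let $\rho=\|Z-Y\|_F$. The hybrid norm of $Y-Z$ is at most $\max(2,\rho)$. Comparing the objective defining $Z$ with its value at $Y$ gives

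$$\frac{\rho^2}{2\eta}\le\langle G,Y-Z\rangle+2\sum_{i,j}D_{ij}\le\mu\max(2,\rho).$$

Since $2\eta\mu=\epsilon^2/2$, this forces $\rho\le\epsilon$. Thus every $Z$ lies in $Q_{a,1}$, and so does their average.

**Cost.** Let $\hat H=\operatorname{Sample}(Z-X)$. It has rank at most one and norm at most $2\mu$. Conditionally on $Z$ and the past,

$$\mathbb E\hat H=L(Z-X)+(Z-X)R,\qquad\mathbb E\|\hat H\|_F^2\le\mu\|Z-X\|_W^2 .\tag{6}$$

For all $U\in Q'$, the optimality of $Z$ gives

$$\big\langle G+a^{-2}D\circ(Z-X),\,Z-U\big\rangle\le\frac{\|Y-U\|_F^2-\|Z-U\|_F^2}{2\eta}.\tag{7}$$

For $U=0$ the left side is at least $-b-\frac14\sum_{i,j}D_{ij}\ge-\mu$. Hence $\|Z\|_F^2\le\|Y\|_F^2+2\eta\mu$. Also $|\langle\hat H,Z\rangle|\le2\mu$, so

$$\|Z-\eta\hat H\|_F^2\le\|Y\|_F^2+6\eta\mu+4\eta^2\mu^2\le\|Y\|_F^2+2\epsilon^2 .$$

A round starts with $\|Y\|_F^2\le q$, and each subtraction lowers this quantity by at least $\epsilon^2$. The round therefore has at most $q/\epsilon^2+2\nu$ subtractions and at most $q/\epsilon^2+3\nu\le4\nu$ calls to $\operatorname{Top}$. Every other inner operation costs $O(mn)$. The eigendecompositions of $L$ and $R$ also supply the square roots for $\operatorname{Grow}$.

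**Regret.** Let $\langle\cdot,\cdot\rangle_W$ be the bilinear form of (3), and put $\Xi=\mathbb E\hat H-\hat H$. Let $Y^+$ be the next inner iterate. Since $\|Y^+-U\|_F\le\|Z-\eta\hat H-U\|_F$,

$$\langle\hat H,Z-U\rangle\le\frac{\|Z-U\|_F^2-\|Y^+-U\|_F^2}{2\eta}+\frac\eta2\|\hat H\|_F^2 .\tag{8}$$

For the analysis only, start a sequence $\tilde Y$ at zero, and let $\tilde Y^+$ be the Euclidean projection of $\tilde Y-\eta\Xi$ onto $Q'$. In the same way,

$$\langle\Xi,\tilde Y-U\rangle\le\frac{\|\tilde Y-U\|_F^2-\|\tilde Y^+-U\|_F^2}{2\eta}+\frac\eta2\|\Xi\|_F^2 .\tag{9}$$

Let $\Phi=\|Y-U\|_F^2+\|\tilde Y-U\|_F^2$, so that $0\le\Phi\le8q$. Adding (7), (8) and (9) gives

$$\langle G,Z-U\rangle+\tfrac34\|Z-X\|_W^2+\langle Z-X,X-U\rangle_W\le\frac{\Phi-\Phi^+}{2\eta}+\zeta,$$

where

$$\zeta=\frac\eta2\big(\|\hat H\|_F^2+\|\Xi\|_F^2\big)+\langle\Xi,Z-\tilde Y\rangle-\tfrac14\|Z-X\|_W^2 .$$

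The term $\zeta$ does not depend on $U$. By (6) and $\eta\mu\le1/4$, its conditional mean is nonpositive.

The left side is convex in $Z$. Averaging over the inner loop and expanding the squares yields

$$\langle G_t,X_{t+1}-U\rangle\le d_t(U)-\tfrac14\|V_t\|_{W_t}^2+\frac{\Phi_t-\Phi_{t+1}}{2\eta_t\nu}+\bar\zeta_t .$$

Here $d_t$ is as in Lemma B.2, $\Phi_t$ is the value of $\Phi$ at the start of round $t$, and $\bar\zeta_t$ is the average of $\zeta$ in that round.

Since $\eta_t$ is nonincreasing, the terms containing $\Phi$ sum to at most

$$\frac{8q}{2\eta_T\nu}\le2\mu_T\le2b+2\operatorname{tr}W_{T+1}.$$

Add $e_t=\langle G_t,V_t\rangle$ to both sides and sum over $t$. Lemmas B.2 and 3.4 give, simultaneously for all $U\in Q'$,

$$\sum_t\langle G_t,X_t-U\rangle\le12\sum_{t\in S}e_t+2b+\sum_t\bar\zeta_t\le12\ell\Psi+2b+\sum_t\bar\zeta_t .$$

Taking the maximum over $U$ and then the expectation proves the theorem. ∎

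## E. Analysis of the Lower Bounds

### E.1 Proof of Proposition 2.1

Let $S=\operatorname{sign}M$ have the singular value decomposition $\sum_ls_lu_lw_l^\top$. We have $(s-c)_+\le s^2/(4c)$. The row and column norms of $S$ give $\sum_ls_l^2u_l(i)^2\le n$ and $\sum_ls_l^2w_l(j)^2\le m$. By Cauchy–Schwarz,

$$\big|(S-\operatorname{clip}^{\rm sp}_cS)_{ij}\big|\le\frac1{4c}\sum_ls_l^2|u_l(i)||w_l(j)|\le\frac{\sqrt{mn}}{4c}.$$

Together with $\langle M,S\rangle=\|M\|_1$, this proves the first claim.

For the converse, let $k=n-1$. Let $S'$ be a $k\times k$ circulant sign matrix with $(3k-2)/4$ positive entries in each row. Its row and column sums equal $k/2-1$. Form $S$ by bordering $S'$ with a first row and a first column of ones.

The plane spanned by the first basis vector and $(0,\mathbf 1)/\sqrt k$ is invariant under $S$ and $S^\top$. On this plane $S$ acts as

$$\begin{pmatrix}1&\sqrt k\\ \sqrt k&k/2-1\end{pmatrix}.$$

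The eigenvalues are $k/2+1$ and $-1$. The corresponding unit eigenvectors have squared first coordinates $4/(k+4)$ and $k/(k+4)$. Applying a map $\varphi$ to the singular values of $S$ thus gives a matrix whose $(1,1)$ entry is

$$\frac{4\varphi(k/2+1)-k\varphi(1)}{k+4}.$$

For hard clipping, the numerator is at most $4c-k\min(1,c)$, which is negative because $k>4$ and $c<k/4$. For soft clipping, it is strictly less than $4c-kc/\sqrt{1+c^2}\le0$.

Let $E_{11}$ be the matrix unit, and take $M=E_{11}+\delta S$. Then $\operatorname{sign}M=S$, and the inner product is negative for small $\delta>0$. ∎

### E.2 Proof of Proposition 2.2

Let $H$ be an $n\times n$ Hadamard matrix, and set $B_1=\mathbf 1\mathbf 1^\top/n^{3/2}$ and $B_2=I/n$. Use the gradients

$$G_t=\begin{cases}(-1)^{t+1}\operatorname{diag}(B_1,B_2),&t\le T,\\ -n^{-2}\operatorname{diag}(H,H),&T<t\le2T.\end{cases}$$

In (1), assign $B_1$ to the second term and everything else to the first. Each of the four pieces costs $\sqrt T$, so the triangle inequality gives $\Psi\le4\sqrt T$. We compare with $\operatorname{diag}(H,H)\in Q_{1,\sqrt n}$.

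**Reduction to one block.** Zeroing the off-diagonal blocks preserves the feasible set, and the metrics decouple over blocks. The iterates are therefore block diagonal, and the two blocks evolve separately.

Each block has nonnegative regret in each phase. In the first phase the comparator has total loss zero, and rounds $t,t+1$ with $t$ odd cost $\langle B_i,X_t-X_{t+1}\rangle\ge0$ by (2). In the second phase $H$ is optimal in every round.

For AdaGrad take $B=B_1$, and for Shampoo take $B=B_2$. On that block the preconditioner is always a multiple of the identity. The method is then Euclidean projected gradient descent with nonincreasing step sizes $s_t$. Let $s=s_T$.

**Case $s\ge n^{3/2}/(2\sqrt T)$.** We have $\|B\|_F^2=1/n$, the matrix $nB$ is feasible, and $|\langle B,X\rangle|\le1$ for all feasible $X$. Hence in the first phase $X_t=y_t\,nB$. Here $y_1=0$, and $y_t$ moves alternately down and up by $s_t/n$, truncated to $[-1,1]$.

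Each downward move starts at distance at least $\min(1,s/n)$ from $-1$, so it has at least that length. The first phase costs at least

$$\frac T2\min(1,s/n)\ge\frac{\sqrt{nT}}4 .$$

**Case $s<n^{3/2}/(2\sqrt T)$.** Put $z_t=\langle H,X_t\rangle/n^2$. At the start of the second phase, $|z_t|\le\|X_t\|_F/n\le n^{-1/2}\le1/4$. Projection is nonexpansive, so $z_t$ then changes by at most $s/n^2\le1/(2\sqrt{nT})$ per round.

For the first $\lceil\sqrt{nT}/2\rceil\le T$ rounds of this phase, we thus have $z_t\le1/2$. Each of them contributes regret $1-z_t\ge1/2$. ∎

### E.3 Proof of Theorem 4.1

Let $\omega_t$ be independent uniform signs, or independent standard Gaussians. We use two published inequalities.

- For $N\times N$ matrices with $\sum_tM_tM_t^\top\preceq I$ and $\sum_tM_t^\top M_t\preceq I$, one has $\mathbb P(\|\sum_t\omega_tM_t\|_2\ge s)\le2Ne^{-s^2/2}$ (Tropp, 2012).
- For vectors $h_t$ in any normed space, $\mathbb E\|\sum_t\omega_th_t\|^2\le2(\mathbb E\|\sum_t\omega_th_t\|)^2$ (Latała & Oleszkiewicz, 1994). The Gaussian case follows from the sign case by the central limit theorem.

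Let $v_{1:T}$ attain (4). By symmetry of the geometry, the first inequality applies to $M_t=\mathcal Av_t$. Integrating the tail gives $\mathbb E\|\sum_t\omega_tv_t\|^2\le2\log(2eN)$. By Cauchy–Schwarz and the second inequality,

$$\Psi(g_{1:T})=\mathbb E\Big\langle\sum_t\omega_tg_t,\sum_t\omega_tv_t\Big\rangle\le2\sqrt{\log(2eN)}\ \mathbb E\Big\|\sum_t\omega_tg_t\Big\|_* .\tag{10}$$

For (i), the point $x_t$ is independent of $\varepsilon_t$, so the learner has expected loss zero. The best comparator has loss $-\|\sum_t\varepsilon_tg_t\|_*$. The claim follows from (10).

For (ii), write $\Sigma=\sum_ih_ih_i^\top$. Lemma 3.2 gives $\sigma=\Psi(h)$, so (10) yields

$$\mathbb E\|\xi\|_*\ge\frac{\sigma}{2\sqrt{\log(2eN)}} .$$

Draw $\theta\sim\mathcal N(0,\Sigma/K)$ and let $f(x)=\langle\theta,x\rangle$. After $K$ calls, the posterior mean $\hat\theta$ is half the sample mean, and it has law $\mathcal N(0,\Sigma/(2K))$. Any output $\hat x\in Q$ satisfies $\mathbb E\langle\theta,\hat x\rangle=\mathbb E\langle\hat\theta,\hat x\rangle\ge-\mathbb E\|\hat\theta\|_*$. The error averaged over $\theta$ is therefore at least

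$$\mathbb E\|\theta\|_*-\mathbb E\|\hat\theta\|_*=\frac{1-2^{-1/2}}{\sqrt K}\,\mathbb E\|\xi\|_* .$$

Since $(1-2^{-1/2})/2>1/7$, some $\theta$ attains the stated bound. ∎

### E.4 Proof of Proposition 4.2

Let $h=2^k$, $r=k+1$ and $N=2^h$. Let $B$ be the incidence matrix between $\{1,\dots,h\}$ and its dyadic intervals, including singletons, and put $M=BB^\top\succ0$. Then $M_{tt}=r$ and

$$y^\top M^{-1}y=\min\{\|z\|_2^2:Bz=y\}.$$

Let $E$ be the space of real functions on sign strings of length less than $h$. For $\varepsilon\in\{\pm1\}^h$, define

$$y^\varepsilon(x):=\big(\varepsilon_t\,x(\varepsilon_{<t})\big)_{t=1}^h,\qquad \mathcal A_\varepsilon x:=\big((rM)^{-1/2}y^\varepsilon(x)\big)^\top .$$

These $N$ maps form a geometry with one row each.

Let $u^\varepsilon$ equal $\varepsilon_t$ at the string $\varepsilon_{<t}$ for each $t$, and zero elsewhere. For any $\varepsilon'$, the vector $y^{\varepsilon'}(u^\varepsilon)$ is either all ones or of the form $(1,\dots,1,-1,0,\dots,0)$. In both cases it is a signed sum of at most $r$ indicators of distinct dyadic intervals. Hence $u^\varepsilon\in Q$.

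Draw $\varepsilon$ uniformly, and define $g_t$ by $\langle g_t,x\rangle=-\varepsilon_t\,x(\varepsilon_{<t})$. Every learner has expected loss zero, while $u^\varepsilon$ has loss $-h$. So some $\varepsilon$ gives expected regret at least $h$.

Finally, let $W$ put unit weight on the row indexed by $\varepsilon$. Then $\|g_t\|_{W,*}^2\le rM_{tt}=r^2$, and Lemma 3.2 gives $\Psi\le r\sqrt h$. The ratio of regret to $\Psi$ is at least $\sqrt h/r$, as claimed. ∎
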